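# The Price of Normalization in Adaptive Detection at Exponentially Small False Alarm Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive normalized matched filter (ANMF) is insensitive to the clutter power in the cell under test. We determine what this property costs when the dimension $N$ and the number $n$ of secondary vectors grow with $N/n\to c$, and the false alarm probability decays as $e^{-\gamma n}$. We assume a well-conditioned covariance matrix with limiting spectral laws. We consider all detectors that are invariant under the rotations fixing the steering vector, as the regularized ANMF detectors are.

For Gaussian clutter, we find the largest exponent $E(s)$ that a detector with exactly constant false alarm rate (CFAR) can sustain at signal strength $s$. For $\gamma>E(s)$, every such detector misses the target with probability tending to one. For $\gamma<E(s)$, a single randomized detector finds it. The same exponent is reached, with a guaranteed upper bound on the false alarm probability, when every secondary vector also has an unknown power. At high signal strength, $E(s)=\min(c,\tfrac12)\log s+O(1)$, against $\log s+O(1)$ in homogeneous clutter. A weaker explicit bound covers detectors that are not exactly CFAR, including the regularized ANMF with any valid threshold.

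## I. Introduction

An adaptive radar detector faces two difficulties. It must learn an $N\times N$ covariance matrix from few secondary vectors, and it must tolerate a clutter power, or texture, that changes from cell to cell. Regularization addresses the first. The ANMF [2], [3] addresses the second by discarding the norm of the primary vector.

Kammoun, Couillet, Pascal and Alouini [1] analyzed the ANMF built on the regularized sample covariance matrix (ANMF-RSCM) and on the regularized Tyler estimator (ANMF-RTE). For $N/n\to c$, a fixed false alarm probability $\eta$ and a target amplitude of order $N^{-1/2}$, they found the best regularization parameter. They set aside the case of a fixed amplitude, where the detection probability tends to one. Yet this is the relevant scaling once $\log(1/\eta)$ is comparable to $n$. With the value $n=60$ of their experiments and $\eta=10^{-6}$, the ratio is already $0.23$.

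Later work has mostly refined the filter. Robinson, Malinas and Hero [4] identified the best shrinkage estimator for a uniformly random steering vector. Asymptotically CFAR loaded detectors were designed in [5], and the best spectral filter for the related regression problem is attained in [6]. Optimality results over larger classes concern other settings. The unregularized ANMF is uniformly most powerful under a group of invariances that excludes regularization [3], the bound of [7] is for fixed $N$, and the error exponents of [8] are for white noise. To our knowledge, the best performance of a normalized detector at exponentially small $\eta$ has not been determined.

In a first part, we bound this performance in Gaussian clutter, for well-conditioned covariance matrices with limiting spectral laws. The bound applies to every rotation-invariant detector that is exactly CFAR with respect to the covariance and the primary texture. It reads
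$$
E(s)=\inf_{x>0}\int\log\big(v_x(\lambda)+sx\,\varphi(\lambda)\big)\,\mu(d\lambda),
$$
where $\mu$ is the limiting sample spectrum and $v_x,\varphi$ are explicit. The value at $x=1$ is the limit for homogeneous clutter. The two agree to first order for weak signals. For large $\gamma$, normalization asymptotically multiplies the required signal strength, measured in decibels, by $\max(2,1/c)$.

In a second part, we show that the bound is attained. If the false alarm probability need only be at most $\eta$, it is attained even when all textures are unknown. The whole loss is thus due to the cell under test.

Several ingredients are borrowed. Exact tests based on rotating the samples are due to Läuter, Glimm and Kropf [9]. Dominating likelihood ratios by the size of a set of equivalent observations is the principle of universal decoding; see Merhav [10]. Textures are removed by the intersection-union principle [11], and our spectral computations are in the manner of Ledoit and Péché [12]. The main new tool is Lemma 9. It shows that a rank-two perturbation of a Harish-Chandra–Itzykson–Zuber integral depends, at exponential order $n$, only on coarse spectral information.

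Section II sets up the problem, Section III gives the bounds, and Section IV constructs the detectors. Section V evaluates an example.

*Notations:* $(\cdot)^*$ is the conjugate transpose and $\|\cdot\|$ the Euclidean or spectral norm. Integrals over unitary groups use the Haar probability measure. The spectral measure of a Hermitian matrix $\mathbf G$ at a vector $\mathbf f$ is the measure with Stieltjes transform $\mathbf f^*(\mathbf G-z)^{-1}\mathbf f$. We set $M=n+1$, and $\mathbf e_0,\dots,\mathbf e_n$ is the canonical basis of $\mathbb C^M$.

## II. Problem Statement

Given a steering vector $\mathbf p$ with $\|\mathbf p\|^2=N$, we observe
$$
\mathbf y=\alpha\mathbf p+\sqrt{\tau_0}\,\mathbf z_0,\qquad \mathbf x_i=\sqrt{\tau_i}\,\mathbf z_i\quad(1\le i\le n),
$$
and test $H_0:\alpha=0$ against $H_1:\alpha\ne0$. The speckle vectors $\mathbf z_i$ are independent $\mathcal{CN}(0,\mathbf C_N)$. The textures $\tau_i>0$ are deterministic; random textures independent of the speckle are handled by conditioning. In *Gaussian clutter*, $\tau_1=\dots=\tau_n=1$ and $\tau_0$ is unknown. In *non-Gaussian clutter*, all textures are unknown.

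Let $\mathbf Y=M^{-1/2}[\mathbf y,\mathbf x_1,\dots,\mathbf x_n]$. A detector is a function $\delta(\mathbf Y)\in[0,1]$, the probability of deciding $H_1$. It is *invariant* if $\delta(\mathbf O\mathbf Y)=\delta(\mathbf Y)$ for every unitary $\mathbf O$ with $\mathbf O\mathbf p=\mathbf p$. The detectors of [1] are invariant. For a non-invariant detector, our bounds apply by symmetrization to the detection probability averaged over the covariances $\mathbf O\mathbf C_N\mathbf O^*$.

We distinguish three guarantees on the false alarm probability $P_{\rm fa}$. Each must hold for all admissible textures.

- **(C)** $P_{\rm fa}=\eta$ for every $\mathbf C_N\succ0$. This is the exact CFAR property.
- **(S)** $P_{\rm fa}\le\eta$ whenever the speckle matrix $\mathbf Z=[\mathbf z_0,\dots,\mathbf z_n]$ has a density invariant under $\mathbf Z\mapsto\mathbf Z\mathbf R$ for all unitary $\mathbf R$.
- **(L)** $P_{\rm fa}\le\eta$ for every $\mathbf C_N\succ0$.

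Clearly (S) implies (L). Moreover, (C) implies (S). Indeed, fix the textures and average the detector over $\mathbf Z\mapsto\mathbf Z\mathbf R$. The result is a bounded function of $\mathbf Z\mathbf Z^*$ with mean $\eta$ for every $\mathbf C_N$. By completeness of exponential families [13, Theorem 4.3.1], it equals $\eta$ almost everywhere.

The detection probability $P_{\rm d}$ is evaluated under the following conditions.

**Assumption A-1.** As $N,n\to\infty$:

- $N/n\to c\in(0,\infty)$ and $n^{-1}\log(1/\eta)\to\gamma\in(0,\infty)$;
- $\|\mathbf C_N\|$ and $\|\mathbf C_N^{-1}\|$ are bounded;
- the eigenvalue distribution of $\mathbf C_N$ tends to a law $H$, and its spectral measure at $\mathbf p/\sqrt N$ tends to a law $H_p$;
- $\alpha\neq0$ and $\tau_0$ are fixed. We set $s=c|\alpha|^2/\tau_0$.

## III. Limits of Normalized Detectors: Gaussian Clutter Case

For $\Im z>0$, let $m(z)$ be the solution with positive imaginary part of
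$$
m(z)=\Big(-z+c\int\frac{t\,H(dt)}{1+tm(z)}\Big)^{-1}.\tag{1}
$$
It is the Stieltjes transform of the limiting eigenvalue distribution $\mu$ of $\mathbf Z^*\mathbf Z/M$ [14]. It extends continuously to $\mathbb R\setminus\{0\}$. The law $\mu$ has density $\Im m(\lambda)/\pi$ on $(0,\infty)$ and an atom of mass $(1-c)_+$ at zero [15].

For $\lambda>0$ with $\Im m(\lambda)>0$, and for $x>0$, define
$$
\varphi(\lambda)=\frac{\big|\int(1+tm(\lambda))^{-1}H_p(dt)\big|^2}{\int t\,|1+tm(\lambda)|^{-2}H_p(dt)},\qquad
v_x(\lambda)=\frac{|x-(1-x)\lambda m(\lambda)|^2}{x}.
$$
If $c<1$, set also $\varphi(0)=\int t^{-1}H_p(dt)$ and $v_x(0)=1-c+cx$. Up to normalization, $\varphi(\lambda)$ is the output signal-to-clutter ratio of the filter $(\mathbf I+m(\lambda)\mathbf C_N)^{-1}\mathbf p$, a diagonally loaded filter with a complex load. Finally, let
$$
F(x,s)=\int\log(v_x+sx\varphi)\,d\mu,\qquad E(s)=\inf_{x>0}F(x,s),
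$$
$$
E_0(s)=F(1,s)=\int\log(1+s\varphi)\,d\mu .
$$

**Theorem 1 (CFAR detectors).** *Under A-1, let $\gamma>E(s)$. Then $P_{\rm d}\to0$ for every sequence of invariant detectors satisfying (S), and in particular for every such sequence satisfying (C).*

The detectors of [1] are only asymptotically CFAR. However, they are unchanged by a rescaling of $\mathbf y$. They therefore satisfy (L) whenever their threshold, set from the secondary data, is valid in homogeneous clutter. The next result covers them, whatever invariant rule selects the regularization parameter and the threshold. Let $J(s)=\partial_xF(1,s)$.

**Theorem 2 (Bounded false alarm probability).** *Under A-1, we have $c+J(s)>0$. If*
$$
\gamma>E_+(s)\triangleq E_0(s)-J(s)+c\log\big(1+J(s)/c\big),
$$
*then $P_{\rm d}\to0$ for every sequence of invariant detectors satisfying (L).*

*Proof of Theorems 1 and 2:* See Appendix C.

Both theorems also hold in non-Gaussian clutter, since any given secondary textures can be absorbed into the detector. Note that $E_+(s)<E_0(s)$ whenever $J(s)\neq0$. Appendix C also shows that $E_0(s)$ is the exact limit when all textures are known to equal one. Hence $E_0-E$ is the price of normalization.

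To compare with [1], let $f(\rho)$ be the limit of the criterion $f_{\rm SCM}(\rho)$ that is maximized there. For small $\eta$, the formulas of [1] place the detection threshold at $\gamma=sf(\rho)$.

**Proposition 3.** *Under A-1, $E(s)>0$ for all $s>0$, and the following hold.*

1. *As $s\to\infty$, $E(s)=\min(c,\frac12)\log s+O(1)$, while $E_0(s)=\log s+O(1)$.*
2. *As $s\to0$, both $E(s)/s$ and $E_0(s)/s$ tend to $\int\varphi\,d\mu$.*
3. *For $\rho\in(0,1]$, $f(\rho)\le\int\varphi\,d\mu$. If equality holds for some such $\rho$, then $J(s)>0$ for all $s>0$.*

*Proof:* See Appendix E.

With a known covariance, the normalized matched filter has slope $c$ in $\log s$ for every $c$. By item 1, the CFAR requirement caps this slope at $1/2$ as soon as $n<2N$. By item 3, whenever diagonal loading attains the best weak-signal slope, every invariant detector satisfying (L) falls strictly short of $E_0(s)$ at every $s>0$.

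## IV. Optimal Design: Non-Gaussian Clutter

### A. A statistic built on spectral bands

Choose coordinates in which $\bar{\mathbf p}=\mathbf p/\sqrt N$ is the first basis vector. For a nonzero $N\times M$ matrix, write
$$
\mathbf Y=\begin{bmatrix}\mathbf u^*\\ \mathbf V\end{bmatrix},\qquad \mathbf G=\mathbf V^*\mathbf V .
$$
Given an integer $\ell\ge2$, divide $[0,\|\mathbf Y\|^2]$ into $\ell^2$ bands $[kw,(k+1)w)$ of equal width $w$, the last one closed. Let $\boldsymbol\Pi_k$ be the corresponding spectral projectors of $\mathbf G$, and put
$$
n_k=(\operatorname{rank}\boldsymbol\Pi_k-1)_+,\qquad \varepsilon_k=\min_{b\in\mathbb C}\|\boldsymbol\Pi_k(\mathbf e_0-b\mathbf u)\|^2,
$$
$$
\Lambda_\ell(\mathbf Y)=-\sum_{k:\,n_k\ge1}n_k\log\Big(\frac{M\varepsilon_k}{n_k}+\frac1\ell\Big).
$$

**Proposition 4 (False alarm probability).** *For every $\mathbf Y\neq0$, every $L>0$ and a Haar unitary $\mathbf R$,*
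$$
\mathbb P[\Lambda_\ell(\mathbf Y\mathbf R)\ge L]\le6M^{2\ell^2+1}e^{-(1-1/M)L}.\tag{2}
$$

*Proof:* Passing to $\mathbf Y\mathbf R$ replaces $\mathbf e_0$ by the uniform unit vector $\mathbf R\mathbf e_0$. The $\varepsilon_k$ are then at least the squared norms of its projections on fixed orthogonal subspaces of dimensions $n_k$. These squared norms follow a Dirichlet law. With $\theta=1-1/M$ and $n'=\sum n_k\ge M-\ell^2$, we get
$$
\mathbb E\,e^{\theta\Lambda_\ell}\le\frac{M^{-\theta n'}\,\Gamma(M)}{\Gamma(M-\theta n')}\prod_k\frac{n_k^{\theta n_k}\,\Gamma(n_k/M)}{\Gamma(n_k)} .
$$
Each factor in the product is at most $Me^{n_k}$. Also $\Gamma(M)\le eM^Me^{-M}$, $\Gamma(M-\theta n')\ge\frac12$ and $\theta n'\ge M-\ell^2-1$. Markov's inequality gives (2). ∎

### B. Optimal design of the detector

Take $\ell=1+\lceil\log M\rceil$ and $\mathbf K=\mathbf Y^*\mathbf Y$. Let $\mathcal R$ be the set of matrices satisfying at least one of the following conditions:

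- (R1) $\Lambda_\ell(\mathbf Y)\ge L$;
- (R2) $\sum_i(K_{ii}-M^{-1}\operatorname{tr}\mathbf K)^2\ge t^2\|\mathbf K\|^2$;
- (R3) some principal submatrix of $\mathbf K$ of size at least $M/2$ has norm at most $\|\mathbf K\|/t$.

We bound the probability that $\mathbf Y\mathbf R$ satisfies (R2) or (R3), for $t\ge1$.

A $\kappa$-Lipschitz function on $U(M)$, for the Frobenius metric, exceeds its mean by $r$ with probability at most $e^{-Mr^2/(12\kappa^2)}$ [16, Corollary 17]. The square root of the sum in (R2), divided by $\|\mathbf K\|$, is 2-Lipschitz in $\mathbf R$ and has second moment at most one. Hence (R2) has probability at most $e^{-M(t-1)^2/48}$.

Under (R3), a leading unit eigenvector has squared norm at most $1/t$ on some $\lceil M/2\rceil$ coordinates. This eigenvector can be taken uniform on the sphere. The beta distribution and a union bound over the coordinate sets give a probability of at most $4^Mt^{-M/2}$.

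This leads to the following design:

- First, take the smallest $L$ and $t\ge1$ for which these two bounds and (2) are each at most $\eta/3$.
- Second, set $\delta^\star(\mathbf Y)=1$ if $\mathbf Y\mathbf D\in\mathcal R$ for every positive diagonal matrix $\mathbf D$, and $\delta^\star(\mathbf Y)=0$ otherwise.

The detector $\delta^\star$ uses no knowledge of $\mathbf C_N$ or $\alpha$. It is universally measurable, since its acceptance region is the projection of a Borel set.

**Theorem 5 (Detection probability).** *The detector $\delta^\star$ is invariant and satisfies (S) for all textures $\tau_0,\dots,\tau_n$. Under A-1, if $\gamma<E(s)$, then $P_{\rm d}\to1$ whatever the secondary textures.*

*Proof:* Invariance is clear, and $\delta^\star$ is unchanged by rescaling any column. Taking $\mathbf D=\mathbf I$ shows that
$$
\bar\delta^\star(\mathbf Y)\triangleq\int\delta^\star(\mathbf Y\mathbf R)\,d\mathbf R\le\eta ,\tag{3}
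$$
which gives (S). For the detection probability, see Appendix D. ∎

Since $\delta^\star$ depends only on the directions of the columns, its false alarm guarantee also holds in the elliptical model of [1]. In Gaussian clutter, giving up one secondary vector makes the false alarm probability exactly constant.

**Corollary 6.** *In Gaussian clutter, there is an invariant randomized detector satisfying (C) such that, under A-1, $P_{\rm d}\to1$ whenever $\gamma<E(s)$. The bound of Theorem 1 is therefore sharp.*

*Proof:* Build $\delta^\star$ for $n-1$ secondary vectors, and set
$$
\delta=\eta+(1-\eta)\big[\delta^\star(\mathbf y,\mathbf x_1,\dots,\mathbf x_{n-1})-\bar\delta^\star(\mathbf x_n,\mathbf x_1,\dots,\mathbf x_{n-1})\big].
$$
By (3), $(1-\eta)\delta^\star\le\delta\le1$. Under $H_0$, $\mathbf y$ has the law of $\sqrt{\tau_0}\,\mathbf x_n$, and $\delta^\star$ ignores the factor $\sqrt{\tau_0}$. The two terms in brackets thus have the same mean for every $\mathbf C_N$ and $\tau_0$. Theorem 5 gives the detection probability. ∎

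## V. Numerical Results

The exponents can be evaluated by hand when the true covariance is $\mathbf I_N$. Equation (1) becomes $\lambda m^2+(\lambda+1-c)m+1=0$, so that $\varphi=1$ and $v_x(\lambda)=(1/x-1)\lambda+1-c+cx$. In particular, $E_0(s)=\log(1+s)$.

Take $c=1$. Then $\int\log(\lambda+r)\,d\mu=-\log b-b$ for $r=(1-b)^2/b$ and $0<b<1$. For $x<1$, $F(x,s)$ equals $\log(1/x-1)$ plus this integral at $r=(1+s)x^2/(1-x)$. Stationarity in $x$ reads $(1-b)(2-x)=1$. The bounds (12) of Appendix E and $J(s)>0$ place the minimum in $(0,1)$. We obtain the parametric curve
$$
s=\frac1{x^2(2-x)}-1,\qquad E(s)=\log\frac{2-x}{x}-\frac{1-x}{2-x},\qquad 0<x<1 .
$$
The table gives the signal strength required for four values of $\gamma$.

| $\gamma$ | Homogeneous clutter | Unknown $\tau_0$, exact CFAR | Loss |
|---|---|---|---|
| 0.311 | 0.365 | 0.422 | 0.6 dB |
| 0.765 | 1.150 | 1.667 | 1.6 dB |
| 1.517 | 3.560 | 8.143 | 3.6 dB |
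| 2.471 | 10.83 | 51.63 | 6.8 dB |

## VI. Conclusion

Under A-1, we have determined the best false alarm exponent of invariant detectors under (C) in Gaussian clutter, and under (S) in both Gaussian and non-Gaussian clutter. No covariance estimator, regularization or decision rule can improve on it within these classes.

Three questions remain. Under (L) alone, we only know that the best exponent lies between $E(s)$ and $E_+(s)$. When all textures are unknown, we have not shown that $E(s)$ is reached under (C). Finally, $\delta^\star$ involves a search over all textures, so it establishes the limit without providing a fast algorithm.

## Appendix A: Spectral Limits

In all proofs under $H_1$, we take $\tau_i=1$ and $\alpha>0$. In the upper bounds, the textures and the phase of $\alpha$ can be absorbed into the detector, and $\delta^\star$ is unaffected by rescaling or rephasing columns. Thus
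$$
\mathbf Y=M^{-1/2}\mathbf Z+a\bar{\mathbf p}\mathbf e_0^*,\qquad \mathbf u=\mathbf u_0+a\mathbf e_0,\qquad a\to\sqrt s .
$$
Let $\mathbf T_x=\mathbf I+(\sqrt x-1)\mathbf e_0\mathbf e_0^*$. We use countably many limits in probability. By passing to subsequences, we may treat them as almost sure, and we may assume that $\|\mathbf Y\|$ is bounded.

Put $q(z)=\int(1+tm(z))^{-1}H_p(dt)$. Let $\mu_x$ and $\nu$ be the measures with Stieltjes transforms
$$
\frac{m(z)}{x-(1-x)zm(z)}\qquad\text{and}\qquad\frac1{q(z)}-1 ,\tag{4}
$$
whose existence follows from the next proof.

A bounded sequence of $N\times M$ matrices is *of type $x$* if two conditions hold. The eigenvalue distribution of its matrix $\mathbf G$ tends to $\mu$. For each $b\in\mathbb C$, the spectral measure of $\mathbf G$ at $\mathbf e_0-b\mathbf u$ tends to
$$
|1-b\sqrt{sx}|^2\mu_x+|b|^2\nu .
$$

**Lemma 7.** *Almost surely, $\mathbf Y\mathbf T_x$ is of type $x$ for every $x>0$. The absolutely continuous parts of $\mu_x$ and $\nu$ with respect to $\mu$ have densities $1/v_x$ and $1/\varphi$.*

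*Proof:* The matrix $\mathbf G$ is a rank-one perturbation of $\mathbf Z^*\mathbf Z/M$, so its eigenvalue distribution tends to $\mu$. The same holds for $\mathbf T_x\mathbf G\mathbf T_x$. The pair $(\mathbf G,\mathbf u_0)$ has the law of $(\mathbf R^*\mathbf G\mathbf R,\mathbf R^*\mathbf u_0)$. Concentration on the sphere therefore gives, for every $j\ge0$,
$$
\mathbf e_0^*\mathbf G^j\mathbf e_0\to\int\lambda^jd\mu,\qquad\max_{i\ge1}|\mathbf e_i^*\mathbf G^j\mathbf e_0|\to0,\qquad\max_{i\ge0}|\mathbf e_i^*\mathbf G^j\mathbf u_0|\to0 .\tag{5}
$$
By the Schur complement formula,
$$
\bar{\mathbf p}^*(\mathbf Z\mathbf Z^*/M-z)^{-1}\bar{\mathbf p}=-z^{-1}\big(1+\mathbf u_0^*(\mathbf G-z)^{-1}\mathbf u_0\big)^{-1}.
$$
The left side tends to $-q(z)/z$ [17, Theorem 1.1]. Hence the spectral measure of $\mathbf G$ at $\mathbf u_0$ tends to $\nu$. Next,
$$
\mathbf T_x(\mathbf T_x\mathbf G\mathbf T_x-z)^{-1}\mathbf T_x=\big(\mathbf G-z-z(x^{-1}-1)\mathbf e_0\mathbf e_0^*\big)^{-1}.
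$$
Apply the Sherman–Morrison formula and (5). The spectral measures of $\mathbf T_x\mathbf G\mathbf T_x$ at $\mathbf e_0$ and at $\mathbf T_x\mathbf u_0$ tend to $\mu_x$ and $\nu$, and the cross term tends to zero. Since $\mathbf T_x\mathbf u=\mathbf T_x\mathbf u_0+a\sqrt x\,\mathbf e_0$, the first claim follows.

At $\lambda>0$ with $\Im m(\lambda)>0$, the imaginary parts of (4) are $\Im m/v_x$ and $\Im m/\varphi$. For $c<1$, multiply (4) by $-z$ and let $z\to0$, using $-zm(z)\to1-c$. The atoms at zero are $(1-c)/v_x(0)$ and $(1-c)/\varphi(0)$. ∎

Taking imaginary parts in (1) gives $c\int t^2|m|^2|1+tm|^{-2}dH\le1$. By the Cauchy–Schwarz inequality,
$$
|1+zm(z)|\le\sqrt c,\qquad \varphi\le\int t^{-1}dH_p .\tag{6}
$$
Thus $v_x$ and $\varphi$ are bounded. Their inverses are $\mu$-integrable by Lemma 7, so $F$ is finite.

**Lemma 8.** *Along any sequence of type $x$:*

*(a) $\limsup\Lambda_\ell/M\le F(x,s)$ for fixed $\ell$;*

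*(b) $\liminf\Lambda_\ell/M\ge F(x,s)$ if $\ell\to\infty$ and $\ell^2=o(M)$.*

*Proof:* (a) Pass to a subsequence along which the band edges converge. Bands with $n_k=o(M)$ contribute at most $o(M)$. For another band, with limit $\mathcal B$, we have $n_k/M\to\mu(\mathcal B)>0$. Apply the portmanteau theorem to the interior of $\mathcal B$ in $[0,\infty)$. Every limit point of the quadratic function $b\mapsto\|\boldsymbol\Pi_k(\mathbf e_0-b\mathbf u)\|^2$ is at least
$$
|1-b\sqrt{sx}|^2A_1+|b|^2A_2,\qquad A_1=\int_{\mathcal B}\frac{d\mu}{v_x},\quad A_2=\int_{\mathcal B}\frac{d\mu}{\varphi}.
$$
Hence $\liminf\varepsilon_k\ge(1/A_1+sx/A_2)^{-1}$. The function $(A_1,A_2)\mapsto\log(1/A_1+sx/A_2)$ is convex. By Jensen's inequality, the band contributes at most $\int_{\mathcal B}\log(v_x+sx\varphi)\,d\mu$ to the limit.

(b) Let $h>0$ and $b$ be continuous functions. In band $k$, use $b(kw)$ to bound $\varepsilon_k$, and use the inequality $-\log r\ge1+\log h(kw)-h(kw)r$. Since $w\to0$,
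$$
\frac{\Lambda_\ell}M\ge\frac1M\operatorname{tr}\big(\mathbf I+\log h(\mathbf G)\big)-\big\|h(\mathbf G)^{1/2}(\mathbf e_0-b(\mathbf G)\mathbf u)\big\|^2-o(1).\tag{7}
$$
The right side tends to
$$
\int(1+\log h)\,d\mu-\int h|1-b\sqrt{sx}|^2d\mu_x-\int h|b|^2d\nu .
$$
By Lusin's theorem, this lower bound extends to measurable $b,h$ with $b$, $h$ and $1/h$ bounded. On a set of full $\mu$-measure carrying no singular mass, take $b\sqrt{sx}=sx\varphi/(v_x+sx\varphi)$, and let $h$ be $v_x+sx\varphi$ clipped to $[1/j,j]$. Elsewhere, take $b=0$ and $h=1/j$. As $j\to\infty$, the last two integrals add up to one, and the bound tends to $F(x,s)$. ∎

## Appendix B: A Bound on the Likelihood Ratio

**Lemma 9.** *Let $\boldsymbol\Omega,\mathbf A$ be $d\times d$ Hermitian matrices with $0\preceq\boldsymbol\Omega\preceq\beta\mathbf I$ and $0\preceq\mathbf A\preceq\ell^2w\mathbf I\preceq\beta\mathbf I$. Let $\mathbf P_k$ be the spectral projectors of $\mathbf A$ on the $\ell^2$ bands of width $w$. For $\mathbf B\in\mathbb C^{d\times2}$ and a real measurable function $\Psi$, set*
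$$
\Xi(\mathbf B)=\int_{U(d)}\exp\big(-M\operatorname{tr}\boldsymbol\Omega\mathbf U\mathbf A\mathbf U^*-M\Psi(\mathbf U\mathbf B)\big)\,d\mathbf U .
$$
*Assume that $|\Psi(\mathbf U\mathbf B)|\le\beta$ for all $\mathbf U$, and that $\mathbf B'^*\mathbf P_k\mathbf B'=\mathbf B^*\mathbf P_k\mathbf B$ for all $k$. Then*
$$
\log\Xi(\mathbf B')\ge\log\Xi(\mathbf B)-\frac{8M(\beta^2+\beta)+4d\log\ell}{\ell}.
$$

*Proof:* Let $\mathbb E$ refer to the law of $\mathbf U$ with density proportional to the integrand of $\Xi(\mathbf B)$. Put $\tilde{\boldsymbol\Omega}=\mathbf U^*\boldsymbol\Omega\mathbf U$. For each nonempty band, let $\omega_k^+$ and $\omega_k^-$ be the largest and smallest eigenvalues of the compression of $\tilde{\boldsymbol\Omega}$ to the range of $\mathbf P_k$.

*Step 1: reduction to the spreads $\omega_k^+-\omega_k^-$.* The matrices $\mathbf P_k\mathbf B$ and $\mathbf P_k\mathbf B'$ have the same Gram matrix. So at most two complex reflections of the range of $\mathbf P_k$ map one to the other. This gives a block-diagonal unitary $\mathbf O$ with $\mathbf O\mathbf B=\mathbf B'$, each block of which differs from the identity by rank at most two.

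Each block of $\mathbf O^*\mathbf A\mathbf O-\mathbf A$ has trace zero, rank at most four and norm at most $w$. Its positive and negative parts thus have equal traces, at most $2w$. The substitution $\mathbf U\to\mathbf U\mathbf O^*$ and Jensen's inequality yield
$$
\log\frac{\Xi(\mathbf B')}{\Xi(\mathbf B)}=\log\mathbb E\,e^{-M\operatorname{tr}\tilde{\boldsymbol\Omega}(\mathbf O^*\mathbf A\mathbf O-\mathbf A)}\ge-2Mw\sum_k\mathbb E(\omega_k^+-\omega_k^-).\tag{8}
$$

*Step 2: comparison of distant bands.* For any fixed unitary $\mathbf S$, invariance of the Haar measure gives
$$
\mathbb E\exp\big(M\operatorname{tr}\tilde{\boldsymbol\Omega}(\mathbf A-\mathbf S\mathbf A\mathbf S^*)\big)\le e^{2M\beta}.\tag{9}
$$
Let $\mathcal F$ be a family of disjoint pairs $(k,l)$ of nonempty bands with $l-k\ge\ell$. For each pair, take unit vectors $\mathbf f,\mathbf f'$ in the ranges of $\mathbf P_k,\mathbf P_l$. Let $\mathbf S$ be the product of the reflections $\mathbf I-(\mathbf f-\mathbf f')(\mathbf f-\mathbf f')^*$, which exchange them.

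Write $\mathbf A=\sum_kkw\mathbf P_k+\mathbf A_1$, with $0\preceq\mathbf A_1\preceq w\mathbf I$. One reflection changes $\mathbf A_1$ by a traceless matrix of rank at most two and norm at most $w$. The reflections act on orthogonal invariant subspaces of $\mathbf A$, so
$$
\operatorname{tr}\tilde{\boldsymbol\Omega}(\mathbf A-\mathbf S\mathbf A\mathbf S^*)\ge w\sum_{\mathcal F}\big[(l-k)(\mathbf f'^*\tilde{\boldsymbol\Omega}\mathbf f'-\mathbf f^*\tilde{\boldsymbol\Omega}\mathbf f)-\beta\big].
$$
Now draw all these vectors uniformly and independently of $\mathbf U$. A uniform unit vector of $\mathbb C^r$ has squared overlap at least $1-1/\ell$ with a given unit vector with probability $\ell^{-(r-1)}$. So, for each $\mathbf U$, with probability at least $\ell^{-d}$ all pairs satisfy
$$
\mathbf f'^*\tilde{\boldsymbol\Omega}\mathbf f'-\mathbf f^*\tilde{\boldsymbol\Omega}\mathbf f\ge\omega_l^+-\omega_k^--2\beta/\ell .
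$$
Average (9) over the vectors and apply Jensen's inequality:
$$
w\sum_{\mathcal F}\big[(l-k)\,\mathbb E(\omega_l^+-\omega_k^--2\beta/\ell)-\beta\big]\le2\beta+\frac dM\log\ell .
$$
Applying this to the subfamily on which the expectation is nonnegative gives
$$
\sum_{\mathcal F}\mathbb E(\omega_l^+-\omega_k^-)\le\frac{3\beta|\mathcal F|}\ell+\frac{2\beta+(d/M)\log\ell}{w\ell}.
$$

*Step 3: summation.* List the nonempty bands as $k_1<k_2<\cdots$. There are at most $\ell^2$ pairs $(k_j,k_{j+\ell})$. They split into two families of disjoint pairs, according to the parity of $\lceil j/\ell\rceil$. Moreover,
$$
\sum_k(\omega_k^+-\omega_k^-)\le\beta\ell+\sum_j(\omega^+_{k_{j+\ell}}-\omega^-_{k_j}).
$$
Hence $w\sum_k\mathbb E(\omega_k^+-\omega_k^-)\le4\beta w\ell+(4\beta+2(d/M)\log\ell)/\ell$. Since $w\ell\le\beta/\ell$, the claim follows from (8). ∎

Let $p_x$ be the density of $\mathbf Y\mathbf T_x$ under $H_1$. Define the probability densities
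$$
\hat p_x(\mathbf Y)=\int_{U(N-1)}p_x\big((1\oplus\mathbf U)\mathbf Y\big)\,d\mathbf U,\qquad\bar p_x(\mathbf Y)=\int_{U(M)}\hat p_x(\mathbf Y\mathbf R)\,d\mathbf R .
$$

**Lemma 10.** *Fix $x>0$ and $\kappa>0$. Uniformly over $0<\|\mathbf Y\|\le\kappa$ and $2\le\ell\le M^{1/4}$,*
$$
\log\frac{\hat p_x(\mathbf Y)}{\bar p_x(\mathbf Y)}\le\Lambda_\ell(\mathbf Y)+O\big(M\ell^{-1/2}+\ell^2\sqrt M\big).
$$

*Proof:* We exhibit a set of rotations of probability about $e^{-\Lambda_\ell}$ on which $\hat p_x(\mathbf Y\mathbf R)$ is not much smaller than $\hat p_x(\mathbf Y)$.

Split the range of each nonzero $\boldsymbol\Pi_k$ into a line $\mathbb C\mathbf f_k$ containing $\boldsymbol\Pi_k\mathbf u$, with $\|\mathbf f_k\|=1$, and its orthogonal complement $\mathcal W_k$, of dimension $n_k$. If $\boldsymbol\Pi_k\mathbf u=0$ and $n_k\ge1$, choose $\mathbf f_k\perp\mathbf e_0$. For $n_k\ge1$, the projection of $\mathbf e_0$ on $\mathcal W_k$ then has squared norm $\varepsilon_k$.

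Represent $\mathbf R\mathbf e_0$ as $\mathbf g/\|\mathbf g\|$ with $\mathbf g\sim\mathcal{CN}(0,\mathbf I_M)$, and put $r_k=M\varepsilon_k+n_k/\ell$. Consider the event that:

- for every $k$ with $n_k\ge1$, the projection of $\mathbf g$ on $\mathcal W_k$ has squared norm in $[r_k,r_k+1]$;
- for every nonempty band, $|\mathbf f_k^*\mathbf g-\sqrt M\,\mathbf f_k^*\mathbf e_0|\le1$.

These conditions are independent. Their probabilities are respectively at least $(r_k/n_k)^{n_k}e^{n_k-r_k}/(2e^2M)$ and $\exp(-(\sqrt M|\mathbf f_k^*\mathbf e_0|+1)^2)$. Since $\sum\varepsilon_k+\sum|\mathbf f_k^*\mathbf e_0|^2=1$ over these bands, the event has probability at least
$$
\exp\big(-\Lambda_\ell(\mathbf Y)-M/\ell-O(\ell^2\sqrt M)\big).\tag{10}
$$
On this event, there is a unitary $\mathbf O$, fixing each $\mathbf f_k$ and preserving each $\mathcal W_k$, such that
$$
\|\mathbf R\mathbf e_0-\mathbf O\mathbf e_0\|\le2(1/\ell+2\ell^2/M)^{1/2}=O(\ell^{-1/2}).
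$$
In particular, $\mathbf O\mathbf u=\mathbf u$.

Up to a constant, $-M^{-1}\log p_x(\mathbf Y)$ equals
$$
\operatorname{tr}\mathbf C_N^{-1}\mathbf Y\mathbf Y^*-\|\mathbf C_N^{-1/2}\mathbf Y\mathbf e_0\|^2+\|\mathbf C_N^{-1/2}(x^{-1/2}\mathbf Y\mathbf e_0-a\bar{\mathbf p})\|^2 .
$$
So $\hat p_x(\mathbf Y\mathbf R)$ is a fixed multiple of the integral $\Xi(\mathbf V[\mathbf u,\mathbf R\mathbf e_0])$ of Lemma 9. Here $\mathbf A=\mathbf V\mathbf V^*$, and $\boldsymbol\Omega$ is the lower right block of $\mathbf C_N^{-1}$. The function $\Psi$ also depends on the scalar $\mathbf u^*\mathbf R\mathbf e_0$. It is bounded and Lipschitz in all its arguments on bounded sets, uniformly in $N$.

Replacing $\mathbf R\mathbf e_0$ by $\mathbf O\mathbf e_0$ changes the logarithm by $O(M\ell^{-1/2})$. The scalar becomes $\mathbf u^*\mathbf e_0$, and the matrix argument becomes $\mathbf V\mathbf O[\mathbf u,\mathbf e_0]$.

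Let $\mathbf V_0$ be $\mathbf V$ with its squared singular values rounded down to the band edges, so that $\|\mathbf V-\mathbf V_0\|\le\sqrt w\le\kappa/\ell$. Replacing $\mathbf V$ by $\mathbf V_0$ in the argument of $\Xi$ costs $O(M/\ell)$. The matrices $\mathbf V_0\mathbf O[\mathbf u,\mathbf e_0]$ and $\mathbf V_0[\mathbf u,\mathbf e_0]$ have the same Gram matrix in band $k$, namely $kw[\mathbf u,\mathbf e_0]^*\boldsymbol\Pi_k[\mathbf u,\mathbf e_0]$. Lemma 9 therefore gives
$$
\log\hat p_x(\mathbf Y\mathbf R)\ge\log\hat p_x(\mathbf Y)-O(M\ell^{-1/2})
$$
on the event. Integrating over $\mathbf R$ and using (10) ends the proof. ∎

## Appendix C: Proofs of Theorems 1 and 2

Combine Lemmas 7, 8(a) and 10, letting first $N\to\infty$ and then $\ell\to\infty$. Under $H_1$,
$$
\frac1M\log\frac{\hat p_x}{\bar p_x}(\mathbf Y\mathbf T_x)\le F(x,s)+o_P(1).\tag{11}
$$

*Proof of Theorem 1:* Choose $x$ and $\gamma'$ with $F(x,s)<\gamma'<\gamma$, and put $\delta_x(\mathbf Y)=\delta(\mathbf Y\mathbf T_{1/x})$. By invariance, $P_{\rm d}=\int\delta_x\hat p_x$. Guarantee (S), applied with the speckle law $\bar p_x$ and the primary texture $1/x$, gives $\int\delta_x\bar p_x\le\eta$. Hence
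$$
P_{\rm d}\le\mathbb P\Big[\frac{\hat p_x}{\bar p_x}(\mathbf Y\mathbf T_x)>e^{M\gamma'}\Big]+e^{M\gamma'}\eta\to0 .\qquad∎
$$

*Proof of Theorem 2:* Let $\hat q$ be the density of the data under $H_0$, with unit textures and covariance $\mathbf C_N+a^2\bar{\mathbf p}\bar{\mathbf p}^*$, averaged over the rotations fixing $\mathbf p$. Under $H_1$, set
$$
\mathcal L(x)=\frac1M\log\frac{\hat p_x}{\hat q}(\mathbf Y\mathbf T_x).
$$
We use three facts.

First, $\mathcal L(1)\le E_0(s)+o_P(1)$. Indeed, $\hat q$ is the mixture of the densities $\bar p_1$ obtained by replacing $a$ with $a\|\mathbf g\|/\sqrt M$, where $\mathbf g\sim\mathcal{CN}(0,\mathbf I_M)$. With probability at least $1/2$, this amplitude is within $2a/\sqrt M$ of $a$. Thus $\hat q\ge e^{-O(\sqrt M)}\bar p_1$ on bounded sets, and (11) applies.

Second, $\mathcal L(x)\ge F(x,s)-o_P(1)$ for every $x$. Take $\ell=1+\lceil\log M\rceil$ and $\epsilon>0$. The set $\{\Lambda_\ell\ge M(F(x,s)-\epsilon)\}$ has $\hat p_x$-probability tending to one, by Lemma 8(b). By (2), its $\hat q$-probability is at most $e^{-M(F(x,s)-\epsilon)+o(M)}$. The part of this set on which $\hat p_x/\hat q\le e^{M(F(x,s)-2\epsilon)}$ therefore has vanishing $\hat p_x$-probability.

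Third, $\mathcal L(x)+(N/M)\log x$ is concave in $x$. Indeed, $\hat p_x(\mathbf Y\mathbf T_x)=x^{-N}\hat p_1(\mathbf Y)$, while $\hat q(\mathbf Y\mathbf T_x)$ is a mixture of exponentials of affine functions of $x$.

Fix $x$, and apply concavity at the points $x$, $1$ and $1-\epsilon(x-1)$. Let $N\to\infty$ and then $\epsilon\to0$. By (6), $F(\cdot,s)$ is differentiable at $1$, and we obtain
$$
\mathcal L(x)\le E_0(s)+(c+J(s))(x-1)-c\log x+o_P(1).
$$
By the second fact, the deterministic part of the right side is at least $F(x,s)$, which is nonnegative by (12) below. Letting $x\to\infty$ shows that $c+J(s)>0$. At $x=c/(c+J(s))$, the bound equals $E_+(s)$. Since (L) gives $\int\delta_x\hat q\le\eta$, we conclude as for Theorem 1. ∎

When all textures are known to equal one, the first fact gives $P_{\rm d}\to0$ for $\gamma>E_0(s)$. For $\gamma<E_0(s)$, the test (R1) alone succeeds, by Proposition 4 and Lemma 8(b).

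## Appendix D: End of the Proof of Theorem 5

Under A-1, $L/M\to\gamma$ and $t$ is bounded. Let $g=c\int r\,H(dr)>0$. By Gaussian concentration, $\max_{i\ge1}|K_{ii}-g|\to0$ and $K_{00}\to g+s$. Fix an outcome for which these limits, (5) and Lemma 7 hold.

Suppose that $\delta^\star=0$ along a subsequence. Then there are matrices $\mathbf D=\operatorname{diag}(D_0,\dots,D_n)$ with $\mathbf Y\mathbf D\notin\mathcal R$. Since $\mathcal R$ is a cone, we may normalize them so that $\operatorname{tr}\mathbf D\mathbf K\mathbf D=Mg$.

At least half of the indices satisfy $D_i^2K_{ii}\le2g$, hence $D_i^2\le3$ for large $N$. The corresponding submatrix of $\mathbf D\mathbf K\mathbf D$ has norm at most $3\|\mathbf K\|$. As (R3) fails, $\|\mathbf D\mathbf K\mathbf D\|\le3t\|\mathbf K\|$. So $\mathbf D$ is bounded, and we may assume that $D_0^2\to x\in[0,\infty)$.

As (R2) fails, $\sum_i(D_i^2K_{ii}-g)^2$ is bounded. For $i\ge1$,
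$$
|D_i-1|\le|D_i^2-1|\le\frac{|D_i^2K_{ii}-g|}{K_{ii}}+\frac{|g-K_{ii}|}{K_{ii}} .
$$
The first term has a bounded sum of squares, and the second tends to zero uniformly. This has two consequences. First, $\sum_i(D_i-1)^2=o(M)$, so the eigenvalue distribution of $\mathbf D\mathbf G\mathbf D$ tends to $\mu$. Second, $\|(\mathbf D-\mathbf T_x)\mathbf f\|\to0$ for any bounded sequence of vectors with $\max_{i\ge1}|\mathbf e_i^*\mathbf f|\to0$.

By (5), the latter condition holds for all bounded combinations of finitely many vectors $\mathbf G^j\mathbf e_0$ and $\mathbf G^j\mathbf u_0$. This class is stable under $\mathbf G$ and $\mathbf T_x$. By induction on $j$,
$$
(\mathbf D\mathbf G\mathbf D)^j\mathbf e_0-(\mathbf T_x\mathbf G\mathbf T_x)^j\mathbf e_0\to0,\qquad(\mathbf D\mathbf G\mathbf D)^j\mathbf D\mathbf u-(\mathbf T_x\mathbf G\mathbf T_x)^j\mathbf T_x\mathbf u\to0
$$
in norm.

If $x>0$, the sequence $\mathbf Y\mathbf D$ is therefore of type $x$. Lemma 8(b) gives $\liminf\Lambda_\ell(\mathbf Y\mathbf D)/M\ge F(x,s)\ge E(s)>\gamma$.

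If $x=0$, the spectral measure of $\mathbf D\mathbf G\mathbf D$ at $\mathbf e_0$ tends to the unit mass at zero. Then (7) with $b=0$ gives the lower bound $\int(1+\log h)\,d\mu-h(0)$, which can be made arbitrarily large.

In both cases (R1) holds for large $N$, a contradiction. ∎

## Appendix E: Proof of Proposition 3

Let $c'=\min(c,1)$. Uniformly in $x>0$, we have
$$
F(x,s)\ge\log\Big(1+\frac{sx}{\nu(\mathbb R)}\Big),\qquad\int_{\lambda>0}\log v_x\,d\mu\ge-c'\log x-O(1).\tag{12}
$$
The first bound follows from the convexity used in Lemma 8(a), since $\int d\mu/v_x\le1$ and $\int d\mu/\varphi\le\nu(\mathbb R)$. For the second, apply Jensen's inequality to
$$
\int\lambda\,d\mu/v_x\le\int\lambda\,d\mu_x=x\int\lambda\,d\mu ,
$$
and note that $\int_{\lambda>0}\log\lambda\,d\mu$ is finite, by comparison with the Marchenko–Pastur law. Together with $v_x(0)\ge1-c$, the two bounds give $E(s)>0$.

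*Item 1.* The estimate for $E_0$ holds because $\log\varphi$ is integrable. For the upper bound on $E$, use (6) with $x=s^{-1/2}$ if $c\ge\frac12$, and with $x=1/s$ otherwise. For the lower bound, use
$$
\log(v_x+sx\varphi)\ge\theta\log v_x+(1-\theta)\log(sx\varphi),\qquad0\le\theta\le1 .
$$
If $c\ge\frac12$, take $\theta=1/(2c')$ for $\lambda>0$ and $\theta=0$ at zero. If $c<\frac12$, take $\theta=1$ for $\lambda>0$ and $1-\theta=c/(1-c)$ at zero. By (12), the terms in $\log x$ cancel, leaving $\min(c,\frac12)\log s-O(1)$.

*Item 2.* We have $E(s)\le E_0(s)\le s\int\varphi\,d\mu$. By Lemma 7,
$$
F(x,s)=D_{\rm KL}(\mu\|\mu_x)+\int\log(1+sx\varphi/v_x)\,d\mu .
$$
Choose $x_s$ with $F(x_s,s)\le E(s)+s^2$. The divergence tends to zero with $s$, so $\mu_{x_s}\to\mu$, and (4) forces $x_s\to1$. Dominated convergence then gives $\liminf E(s)/s\ge\int\varphi\,d\mu$.

*Item 3.* For $\rho<1$, evaluate $m$ and $q$ at $z=-\rho/(1-\rho)$. The criterion of [1] tends to
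$$
f(\rho)=\Big(1-c\int\frac{t^2m^2\,dH}{(1+tm)^2}\Big)\frac{q^2}{\int t(1+tm)^{-2}dH_p}=\frac{m^2}{(1/q)'},
$$
where the second equality follows by differentiating (1). By (4), $f(\rho)=(\int h\,d\mu)^2/\int h^2d\nu$ with $h(\lambda)=((1-\rho)\lambda+\rho)^{-1}$. This formula also holds at $\rho=1$. The Cauchy–Schwarz inequality gives $f(\rho)\le\int\varphi\,d\mu$, and equality forces $\varphi$ to be proportional to $h$.

Put $\chi=1-\partial_xv_x|_{x=1}$, so that $J(s)=1-\int\chi(1+s\varphi)^{-1}d\mu$. For $x$ near $1$, (6) keeps the first denominator in (4) away from zero. Then $\mu_x$ has no singular part with respect to $\mu$. Differentiating (4) at $x=1$ gives
$$
\int\frac{\chi\,d\mu}{\lambda+r}=r\,m(-r)^2>0\quad(r>0),\qquad\int\chi\,d\mu=1 .
$$
Therefore $J(s)=\int\chi\,s\varphi(1+s\varphi)^{-1}d\mu$. If $\varphi$ is proportional to $h$, then $s\varphi/(1+s\varphi)$ is a positive constant or a positive multiple of some $(\lambda+r)^{-1}$. In both cases $J(s)>0$. ∎
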